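\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\rm\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}

\title{Sequential Multiplier Rules and Exact Certificates\\ for Unattained Infima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential extremal principle yields necessary conditions for minimizing sequences, but these conditions can hold at a continuum of non-optimal levels. We strengthen them by a balance of torques and prove that, for polynomial problems, the strengthened conditions determine the optimal value. After a multiple of a fixed power of their residual is added to the objective, every strict lower bound has a sum-of-squares certificate without denominators. The degrees depend only on the dimension and on the number and degrees of the polynomials. Hence, one explicit semidefinite program gives the exact infimum of every such problem that is bounded below. The infimum need not be attained, the feasible set may be unbounded and singular, and no constraint qualification is used. The torque term cannot be omitted. A second program, based on a multiplier rule with a prescribed error, has singly exponential size, needs no boundedness assumption, and certifies the infimum itself.
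\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 90C46; 90C23; 90C22; 14P10

\section{Introduction}

This paper is about how much the necessary conditions for minimizing sequences can say about an optimization problem that has no solution. Conditions of this kind follow from the \emph{sequential extremal principle} of Cuong \& Kruger \cite{CK}, which frees the extremal principle of \cite{KM} from the need for a common point of the sets; see \cite{CKT} for refinements. We recall the Euclidean case.

\begin{definition}[Sequential extremality \cite{CK}]\label{D1}
Sets $\Omega_1,\ldots,\Omega_J\subset\R^n$ are extremal at sequences $\{\omega_i^k\}\subset\Omega_i$ with radius $\rho\in(0,+\infty]$ if $\omega_i^k-\omega_j^k\to0$ for all $i,j$ and, for each $\eps>0$, one can find $k>\eps^{-1}$ and vectors $a_i$ with $\|a_i\|<\eps$ such that $\bigcap_i(\Omega_i-\omega_i^k-a_i)$ contains no point of norm less than $\rho$.
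\end{definition}

\begin{theorem}[Sequential extremal principle \cite{CK}]\label{T1}
If closed sets $\Omega_1,\ldots,\Omega_J$ are extremal at $\{\omega_i^k\}$, then, for each $\eps>0$, there are $k>\eps^{-1}$, points $\omega_i\in\Omega_i$ with $\|\omega_i-\omega_i^k\|<\eps$, and Fr\'echet normals $\omega_i^*\in N^F_{\Omega_i}(\omega_i)$ satisfying $\sum_i\|\omega_i^*\|^2=1$ and $\|\sum_i\omega_i^*\|<\eps$.
\end{theorem}

Theorem~\ref{T1} leads to fuzzy multiplier rules. As noted in \cite[Section~5]{CK}, these rules also hold along sequences that are not minimizing, and the generalized equations they produce are hard to solve. We address both difficulties for the problem
\begin{equation}\label{P}\tag{$P$}
f^*:=\inf_{x\in\Omega}f(x),\qquad \Omega:=\{x\in\R^n\mid g_1(x)\ge0,\ldots,g_m(x)\ge0\},
\end{equation}
where $f,g_1,\ldots,g_m$ are polynomials, $m\ge0$ and $\inf\emptyset=+\infty$. An equality constraint counts as two inequalities.

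The usual convex way of proving $f^*\ge\ga$ is to find an identity
\begin{equation}\label{std}
f-\ga=\sum_{\nu\in\{0,1\}^m}\sigma_\nu g^\nu,\qquad g^\nu:=g_1^{\nu_1}\cdots g_m^{\nu_m},
\end{equation}
with sums of squares $\sigma_\nu$; see \cite{Las}. This already fails for the motivating example of \cite{CK}.

\begin{example}\label{E1}
Let $f=x_2$, $g_1=x_1$ and $g_2=x_1x_2-1$; cf.\ \cite[Example~1.5]{CK}. The infimum $f^*=0$ is not attained. The leading forms of the summands in \eqref{std} are nonnegative on $\R^2_+$ and cannot cancel. So \eqref{std} would read $x_2-\ga=c_0+c_1x_1$, which is impossible for every $\ga$.
\end{example}

Optimality conditions have long been used to repair \eqref{std}. Building on \cite{NDS,DNP}, Nie \cite{Nie} obtained a relaxation that is exact at a finite order if the minimum is attained and the constraints are nonsingular. For unattained infima, Schweighofer \cite{Sch} introduced gradient tentacles, H\`a \& Ph\d{a}m \cite{HP08,HP09} used truncated tangency varieties, and Greuet et al.\ \cite{GGSZ} used polar varieties. These results give convergence in the limit, for unconstrained problems or under regularity assumptions on the constraints. Homogenization \cite{HNY} gives finite convergence if $\Omega$ is closed at infinity and all minimizers, including those at infinity, are nondegenerate. The methods of \cite{JL,MLM} solve a perturbed problem and approximate $f^*$. Of course, $f^*$ can be found by quantifier elimination \cite{Ren}. However, we know of no published relaxation, written directly in terms of the data, that is exact for all problems with an unattained infimum.

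We construct two such relaxations. Think of the normals in Theorem~\ref{T1} as forces acting at almost the same point $x$. If $x$ stays bounded, a small resultant has a small torque about the origin. Along an unbounded sequence, smallness of the torque is an additional requirement. Set
\[
\theta(x):=1+\|x\|^2,\qquad w(x,\la):=\nabla f(x)-\sum_{j=1}^m\la_j\nabla g_j(x),
\]
write $x\wedge w:=(x_iw_l-x_lw_i)_{i<l}$, and define the \emph{residual}
\begin{equation}\label{E}
E(x,\la):=\theta(x)\Big(\|w\|^2+\|x\wedge w\|^2+\sum_{j=1}^m\la_j^2g_j(x)^2\Big).
\end{equation}
Our main result, Theorem~\ref{main}, states that, whenever $f^*>-\infty$,
\[
f^*=\sup\Big\{\ga\ \Big|\ f(x)-\ga+\kappa E(x,\la)^k=\sigma(x,\la)+\sum_\nu\sigma_\nu(x)g^\nu(x),\ \ \kappa\ge0\Big\}.
\]
Here $\sigma$ and $\sigma_\nu$ are sums of squares. Their degrees and the exponent $k$ depend only on $n$, $m$ and the degrees of the data. The right-hand side is a single semidefinite program.

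Section~\ref{S2} contains the extremal principle and the multiplier rule with balanced torque. The key step is made in Section~\ref{S3}, where we show by a sum-of-squares inequality that the rule admits only finitely many levels. The main theorem is proved in Section~\ref{S4}. Section~\ref{S5} presents the second relaxation, whose size is explicit and whose optimum is attained. Open questions are listed in Section~\ref{S6}.

\subsubsection*{Preliminaries}

All norms are Euclidean, and $d(x,\Omega)$ is the distance from $x$ to $\Omega$. If $\omega$ is a nearest point of $\Omega$ to $x$, then $x-\omega\in N^F_\Omega(\omega)$; we need no other property of Fr\'echet normal cones.

\paragraph{Sums of squares.}
To obtain uniform degree bounds, we carry out the algebraic arguments over an arbitrary real closed field $R$. In a commutative $R$-algebra, $p\preceq q$ means that $q-p$ is a sum of squares. Such inequalities can be added, and can be multiplied by sums of squares. Lagrange's identity gives
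\begin{equation}\label{CS}
\Big(\sum p_iq_i\Big)^2\preceq\Big(\sum p_i^2\Big)\Big(\sum q_i^2\Big).
\end{equation}
Since $\pm2z^\alpha\preceq1+z^{2\alpha}$ for every monomial, each polynomial $p(z)$ satisfies
\begin{equation}\label{dom}
p(z)\preceq c\,(1+\|z\|^2)^r\quad\text{for some } c>0,\ r\in\N.
\end{equation}
A polynomial in one variable $u$ is a sum of squares if it is nonnegative on $R$. It has the form $\sigma_0+u\sigma_1$, with sums of squares $\sigma_0,\sigma_1$, if it is nonnegative on $[0,+\infty)$.

Let $T\subset R[x]$ be the set of all right-hand sides of \eqref{std}. It is closed under addition and multiplication. We write $p\preceq_Tq$ if $q-p\in T$.

\begin{theorem}[Krivine--Stengle; see {\cite[Section~4.4]{BCR}}]\label{KS}
If $p\in R[x]$ is positive on $\{x\in R^n\mid g_j(x)\ge0\ \text{for all } j\}$, then $qp\in1+T$ for some $q\in T$.
\end{theorem}

\begin{theorem}[Marshall \cite{Mar}]\label{strip}
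If $\delta>0$ and $H\in\R[u,t]$ is nonnegative whenever $|t|\le\delta$, then $H=\sigma_0+(\delta^2-t^2)\sigma_1$ with sums of squares $\sigma_0,\sigma_1\in\R[u,t]$.
\end{theorem}

\section{Sequential necessary conditions with balanced torque}\label{S2}

In this section, we show that the error in the sequential conditions can be made radial and small compared with $1/\|x\|$. The proofs are elementary and use Tikhonov regularization. In contrast to Theorem~\ref{T1}, the points are not required to lie near a given sequence.

\begin{proposition}[Balanced sequential extremal principle]\label{BEP}
Let closed sets $\Omega_1,\ldots,\Omega_J\subset\R^n$ be extremal at some sequences with $\rho=+\infty$. Then, for each $\eps>0$, there are $x\in\R^n$, $\mu>0$, $\omega_i\in\Omega_i$ and $\omega_i^*\in N^F_{\Omega_i}(\omega_i)$ such that
\[
\|\omega_i-x\|<\eps,\qquad\sum_i\|\omega_i^*\|^2=1,\qquad\sum_i\omega_i^*=-\mu x,\qquad\mu\theta(x)<\eps.
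\]
\end{proposition}

\begin{proof}
Choose $k$ and $a_i$ in Definition~\ref{D1} so that $\sum_i\|a_i\|^2<\eps^2/4$ and the vectors $b_i:=\omega_i^k-\omega_1^k+a_i$ have norms less than $\eps/2$. The function $\psi(x):=(\sum_id(x+b_i,\Omega_i)^2)^{1/2}$ is positive everywhere, and $\psi(\omega_1^k)<\eps/2$. For small $\mu>0$, the function $\psi+\mu\theta/2$ attains a minimum less than $\eps/2$ at some $x$.

Let $\omega_i$ be a nearest point of $\Omega_i$ to $x+b_i$, and set $\omega_i^*:=(x+b_i-\omega_i)/\psi(x)$. The point $x$ also minimizes $(\sum_i\|\cdot+b_i-\omega_i\|^2)^{1/2}+\mu\theta/2$, which is differentiable at $x$. Hence, $\sum_i\omega_i^*+\mu x=0$. The other relations hold by construction.
\end{proof}

For problem \eqref{P}, the same device combines with the penalty argument behind the complementary approximate KKT conditions of \cite{AMS}.

\begin{proposition}[Balanced sequential multiplier rule]\label{MR}
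Let $f,g_1,\ldots,g_m$ be $C^1$ functions and $f^*\in\R$. For each $\eps>0$, there are $\bar x\in\Omega$ and sequences $x^l\to\bar x$ and $\{\la^l\}\subset\R^m_+$ such that
\[
f(\bar x)<f^*+\eps\quad\text{and}\quad\lim_{l\to\infty}E(x^l,\la^l)<4\eps^2.
\]
\end{proposition}

\begin{proof}
Choose $\mu>0$ so that $\varphi:=f+\mu\theta$ satisfies $\inf_\Omega\varphi<f^*+\eps$. This infimum is attained at some $\bar x$, and we have $f(\bar x)<f^*+\eps$ and $\mu\theta(\bar x)<\eps$.

Set $\pi:=\sum_j\min\{g_j,0\}^2$. Let $x^l$ minimize $\varphi+\|\cdot-\bar x\|^2+l\pi$ on the closed unit ball about $\bar x$. Then
\[
\varphi(x^l)+\|x^l-\bar x\|^2+l\pi(x^l)\le\varphi(\bar x).
\]
Thus every cluster point of $\{x^l\}$ is feasible and therefore equals $\bar x$. It follows that $x^l\to\bar x$ and $l\pi(x^l)\to0$. Set $\la_j^l:=-2l\min\{g_j(x^l),0\}$. Then $\la_j^lg_j(x^l)\to0$ and, for large $l$, Fermat's rule gives
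\[
w(x^l,\la^l)=-2\mu x^l-2(x^l-\bar x)\to-2\mu\bar x.
\]
Hence, $E(x^l,\la^l)\to4\mu^2\theta(\bar x)\|\bar x\|^2<4\eps^2$.
\end{proof}

\begin{remark}
The exact equation $x\wedge w=0$ underlies the tangency varieties of \cite{HP08,HP09,Pham}. The approximate form above needs no regularity of the constraints, because the points $x^l$ are only asymptotically feasible.
\end{remark}

\section{Levels of balanced stationary sequences}\label{S3}

In this section, the data are polynomials over a real closed field $R$. Our aim is the following inequality.

\begin{theorem}[Algebraic finiteness of levels]\label{lev}
There are a nonzero polynomial $P\in R[u]$ with $P(1)=0$, a number $c>0$ and an $r\in\N$ such that
\begin{equation}\label{levi}
\theta\,P(f)^2\preceq c\,E\,(1+E)^r\quad\text{in } R[x,\la].
\end{equation}
\end{theorem}

The root at $1$ is only a convenience for Section~\ref{S4}. Put $x_0:=1$. Let $e=(e_1,\ldots,e_M)$ list the polynomials
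\[
x_\alpha w_i,\qquad x_\alpha(x_iw_l-x_lw_i)\ \ (i<l),\qquad x_\alpha\la_jg_j\qquad(\alpha=0,\ldots,n).
\]
Thus $E=\sum_ie_i^2$. Let $B:=R[e_1,\ldots,e_M]$. Recall that an element is \emph{integral} over $B$ if it is a root of a monic polynomial with coefficients in $B$, and that such elements form a ring.

\begin{proposition}[Integral dependence]\label{int}
The polynomial $f$ is integral over $B$. Moreover, there is a nonzero $P_1\in R[u]$ such that $P_1(f)x_\alpha$ is integral over $B$ for all $\alpha=0,\ldots,n$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to finitely many valuations.}
Let $Y$ be the normalization of the Zariski closure of the graph of $e:\mathbb A^{n+m}\to\mathbb A^M$ in $\mathbb P^{n+m}\times\mathbb A^M$, all regarded as schemes over $R$. Then $Y$ contains $\mathbb A^{n+m}$ as a dense open subset and is projective over $\mathbb A^M$. Hence, its ring of regular functions is a finite $B$-module \cite[III.5.2]{Har}.

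The complement $Y\setminus\mathbb A^{n+m}$ has finitely many components of codimension one. They define a finite set $\mathcal V$ of discrete valuations of $R(x,\la)$, trivial on $R$ and nonnegative on $B$. As $Y$ is normal, a polynomial $p\in R[x,\la]$ with $v(p)\ge0$ for all $v\in\mathcal V$ is regular on $Y$ \cite[II.6.3A]{Har}, and so is integral over $B$. It is therefore enough to show, for each $v\in\mathcal V$, that
\begin{equation}\label{goal}
v(f)\ge0\quad\text{and}\quad v(P_v(f)x_\alpha)\ge0\quad(\alpha=0,\ldots,n)
\end{equation}
for some nonzero $P_v\in R[u]$. Then $P_1:=\prod_{v\in\mathcal V}P_v$ will do.

\emph{Step 2: derivatives of $f$.}
Fix $v\in\mathcal V$ and set $s:=-\min_\alpha v(x_\alpha)\ge0$. If $s=0$, then \eqref{goal} holds with $P_v=1$. Suppose that $s\ge1$ and, say, $v(x_1)=-s$. Since $v$ is nonnegative on $B$,
\[
v(w_i)\ge s,\qquad v(x_1w_i-x_iw_1)\ge s,\qquad v(\la_jg_j)\ge s.
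\]
Set $\mu:=w_1/x_1$ and $q:=x_1^2+\dots+x_n^2$. Then
\[
v(\mu)\ge2s,\qquad v(w_i-\mu x_i)\ge2s,\qquad v(q)\ge-2s.
\]
The middle estimate is where the torque is used.

By Cohen's structure theorem in characteristic zero, the completion of $R(x,\la)$ at $v$ is a field of Laurent series $\Lambda((t))$ with $\Lambda\supset R$, and $v$ is the order in $t$. Let $\partial$ be either $t\,\frac{d}{dt}$ or an $R$-derivation of $\Lambda$ applied coefficientwise. In both cases $\partial$ is an $R$-derivation of $\Lambda((t))$, and $v(\partial p)\ge v(p)$ for all $p$. By the chain rule,
\[
\partial f=\sum_iw_i\,\partial x_i+\sum_j\la_j\,\partial g_j
=\frac\mu2\,\partial q+\sum_i(w_i-\mu x_i)\,\partial x_i+\sum_j\la_j\,\partial g_j.
\]
The last two sums have order at least $s$. Hence,
\begin{equation}\label{df}
\partial f-\tfrac12\mu\,\partial q\in t\Lambda[[t]].
\end{equation}

\emph{Step 3: the limit of $f$ is a constant.}
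Write $f=\sum_lf_lt^l$, $\mu=\mu_0t^{2s}+\cdots$ and $q=q_0t^{-2s}+\cdots$, where $\mu_0$ and $q_0$ may vanish. For $\partial=t\,\frac d{dt}$, relation \eqref{df} gives
\[
\sum_llf_lt^l+s\mu_0q_0\in t\Lambda[[t]].
\]
So $f_l=0$ for $l<0$, that is, $v(f)\ge0$. The constant term shows that $\mu_0q_0=0$.

For an $R$-derivation $\partial$ of $\Lambda$, relation \eqref{df} gives $\partial f_0=\frac12\mu_0\,\partial q_0$. This is zero, because $\mu_0=0$ or $q_0=0$. In characteristic zero, an element annihilated by all $R$-derivations is algebraic over $R$. If $Q_v$ is the minimal polynomial of $f_0$, then $v(Q_v(f))\ge1$, and \eqref{goal} holds with $P_v:=Q_v^s$.
\end{proof}

The next lemma is an explicit form of the known fact that bounded elements of a partially ordered ring form an integrally closed subring; cf.\ \cite{Bru}.

\begin{lemma}\label{bd}
Let $p^r+\sum_{j=0}^{r-1}c_jp^j=0$ in a commutative $R$-algebra, and set $C:=r+\sum_jc_j^2$. Then $C^r-p^2$ is a sum of squares of polynomials of degree at most $r$ in $p,c_0,\ldots,c_{r-1}$.
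\end{lemma}

\begin{proof}
Set $z:=1+p^2$. By \eqref{CS}, $p^{2r}\preceq(C-r)\sum_{j<r}p^{2j}\preceq(C-r)z^{r-1}$. Also, $z^r-p^{2r}=\sum_{j<r}z^jp^{2(r-1-j)}\preceq rz^{r-1}$. Hence, $z^r\preceq Cz^{r-1}$. The identity
\[
(r-1)z^r-rCz^{r-1}+C^r=(z-C)^2\sum_{j=0}^{r-2}(j+1)z^jC^{r-2-j}
\]
now yields $rz^r\preceq(r-1)z^r+C^r$. Thus $p^2\preceq z^r\preceq C^r$. Every square used here is the square of a polynomial of degree at most $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lev}]
By Lemma~\ref{bd} and \eqref{dom} with $z=e$, each $p\in R[x,\la]$ integral over $B$ satisfies $p^2\preceq c(1+E)^r$ for some $c$ and $r$.

Take an equation $f^l+\sum_{j<l}c_j(e)f^j=0$ from Proposition~\ref{int}, and set $Q(u):=u^l+\sum_{j<l}c_j(0)u^j$. Then $Q(f)=\sum_ie_ib_i$ with $b_i\in B[f]$. For $P(u):=(u-1)P_1(u)Q(u)$, we obtain
\[
P(f)x_\alpha=\sum_ie_ib_{\alpha i},\qquad b_{\alpha i}:=(f-1)P_1(f)x_\alpha b_i,
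\]
and all $b_{\alpha i}$ are integral over $B$. Squaring, applying \eqref{CS} and summing over $\alpha$, we get $\theta P(f)^2\preceq E\sum_{\alpha,i}b_{\alpha i}^2$. This implies \eqref{levi}.
\end{proof}

\begin{corollary}[Finitely many levels]\label{fin}
Let $R=\R$. If $E(x^k,\la^k)\to0$, then $\{f(x^k)\}$ is bounded, and all its cluster points are roots of $P$.
\end{corollary}

Corollary~\ref{fin} is a relative of the finiteness theorems for asymptotic critical values \cite{KOS} and tangency values \cite{HP09,Pham}. Below we need the stronger assertion \eqref{levi}, which holds in the order of sums of squares and has no denominator.

\section{Exact certificates}\label{S4}

In this section, we show that the residual of the multiplier rule acts as an exact penalty for sum-of-squares representations.

\begin{definition}[Certificate]\label{cert}
A number $\ga$ has a \emph{certificate of order} $k\in\N$ if
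\begin{equation}\label{id}
f(x)-\ga+\kappa E(x,\la)^k=\sigma(x,\la)+\sum_{\nu\in\{0,1\}^m}\sigma_\nu(x)g^\nu(x)
\end{equation}
for some $\kappa\ge0$ and sums of squares $\sigma$ and $\sigma_\nu$ with $\deg\sigma_\nu\le2k$. For real data, $\ga_k$ denotes the supremum of all such $\ga$.
\end{definition}

Identity \eqref{id} bounds the degree of $\sigma$. It is linear in $\ga$, $\kappa$ and the Gram matrices of the sums of squares. So $\ga_k$ is the value of a semidefinite program. Note that the $\sigma_\nu$ do not depend on $\la$.

\begin{theorem}[Exactness]\label{main}
For any $n$, $m$ and $d$, there is a $k_0$ with the following property. If $f,g_1,\ldots,g_m\in\R[x_1,\ldots,x_n]$ have degrees at most $d$ and $f^*>-\infty$, then
\[
\ga_k=f^*\quad\text{for all } k\ge k_0.
\]
\end{theorem}

The polynomial $P$ in Theorem~\ref{lev} may have real roots below $f^*$, coming from complex or infeasible points. The next proposition removes them. It is related to Schweighofer's representation theorem for polynomials with finitely many asymptotic values \cite{Sch}, and its proof adapts the way denominators are removed in \cite{BW}.

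\begin{proposition}[Removing spurious levels]\label{spur}
Let $R$ be real closed, $f\ge\delta>0$ on $\Omega\subset R^n$, and let $P\in R[u]$ be a nonzero polynomial with a positive root. Set $S:=\theta P(f)^2$. Then $f+\kappa S^{2r}\in T$ for some $\kappa>0$ and $r\in\N$.
\end{proposition}

\begin{proof}
Write $P=P_-P_+$, where $P_-$ has no positive root in $R$, and $P_+$ is nonconstant and splits into linear factors with positive roots. After moving a constant from one factor to the other, we have $P_-^2>1$ on $[\delta,+\infty)$. Set $a:=P_-(f)^2$ and $b:=P_+(f)^2$. Then $S=ab\theta$, and $a>1$ on $\Omega$.

By Theorem~\ref{KS}, $s:=q(a-1)\in1+T$ for some $q\in T$. Since $s(a-1)=q(a-1)^2\in T$ and $a$ is a square, $s\preceq_Ta^rs$ for all $r$. Using \eqref{dom}, choose $c$ and $r$ with $s\preceq c\theta^r$. For $z:=b^rs$, we obtain
\[
z^2=b^{2r}s^2\preceq_Ta^rb^{2r}s^2\preceq_Tc\,\theta^ra^rb^{2r}s=cS^rz\preceq\tfrac12z^2+\tfrac12c^2S^{2r}.
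\]
As $s^2\in1+T$, it follows that
\[
P_+(f)^{4r}=b^{2r}\preceq_Tz^2\preceq_Tc^2S^{2r}.
\]
The function $|u|/P_+(u)^{4r}$ is bounded on $(-\infty,0]$ by some $\kappa'>0$. So $u+\kappa'P_+(u)^{4r}$ is nonnegative on $R$ and is a sum of squares. Substituting $u=f$ gives $f+\kappa'c^2S^{2r}\in T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: $\ga_k\le f^*$.}
We may assume that $f^*\in\R$. Let \eqref{id} hold and $\eps>0$. Evaluate \eqref{id} at the points $(x^l,\la^l)$ of Proposition~\ref{MR}. The first term on the right is nonnegative, and the second converges to $\sum_\nu\sigma_\nu(\bar x)g^\nu(\bar x)\ge0$. Hence, $\ga\le f^*+\eps+\kappa(4\eps^2)^k$. Now let $\eps\downarrow0$.

\emph{Step 2: changing the order.}
Let $R$ be real closed, $\eta>0$, $\phi\in R[u]$, $\phi(0)=0$ and $k\ge\max\{1,\deg\phi\}$. For large $\kappa$, the polynomial $\eta+\kappa u^k-\phi(u)$ is nonnegative on $[0,+\infty)$, so it equals $\sigma_0+u\sigma_1$. As $E$ is a sum of squares,
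\begin{equation}\label{abs}
\phi(E)\preceq\eta+\kappa E^k.
\end{equation}
In particular, if $\ga$ has a certificate of some order, then every smaller number has certificates of all higher orders. So $\{\ga_k\}$ is nondecreasing.

\emph{Step 3: existence over a real closed field.}
Suppose that $f\ge2\eta>0$ on $\Omega\subset R^n$. We claim that $0$ has a certificate. Adding a constant to $f$ does not change $E$. Applying Theorem~\ref{lev} and Proposition~\ref{spur} to $f-\eta$, we find a sum of squares $S$ such that
\[
S\preceq cE(1+E)^{r}\quad\text{and}\quad f-\eta+\kappa'S^{2r'}\in T
\]
for some $c,\kappa'>0$ and $r,r'\in\N$. By \eqref{abs}, for every large $k$ there is a $\kappa$ with $\kappa'S^{2r'}\preceq\eta+\kappa E^k$. Then
\[
f+\kappa E^k=(\eta+\kappa E^k-\kappa'S^{2r'})+(f-\eta+\kappa'S^{2r'}).
\]
The second summand is a fixed element of $T$, so this is a certificate of order $k$ when $k$ is large.

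\emph{Step 4: uniformity.}
Suppose that no $k_0$ exists. By Steps 1 and 2, for each $k$ there is a real instance with parameters $n,m,d$ for which $\ga_k<f^*$. Adding a constant to its objective, we can assume that $\ga_k<0$ and that $f\ge2\eta_k$ on its feasible set for some $\eta_k>0$.

The sequences of coefficients define an instance over a nonprincipal ultrapower $R$ of $\R$. By \L o\'s's theorem, $R$ is real closed, and this instance satisfies the hypothesis of Step 3. So $0$ has a certificate of some order $k_1$ over $R$. In terms of Gram matrices, this is a first-order property of the coefficients. It therefore holds for the $k$th real instance for infinitely many $k$. For such a $k\ge k_1$, that instance has $\ga_k\ge\ga_{k_1}\ge0$, a contradiction.
\end{proof}

\begin{corollary}[Unconstrained problems]
For any $n$ and $d$, there is a $k$ such that, for every polynomial $f$ of degree at most $d$ on $\R^n$ and every $\ga<\inf f$, the polynomial
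\[
f-\ga+\kappa\,(1+\|x\|^2)^k\big(\|\nabla f\|^2+\|x\wedge\nabla f\|^2\big)^k
\]
is a sum of squares of polynomials for all large $\kappa$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item The assumption $f^*>-\infty$ can always be arranged. Let $z^*\ge0$ be the infimum of $z$ subject to $x\in\Omega$, $z\ge0$ and $z^2-zf(x)\ge1$. Then $f^*=z^*-1/z^*$, and $z^*=0$ exactly when $f^*=-\infty$.
\item The model in \cite{CK} concerns sets with $\inf\{\max_{i,j}\|\omega_i-\omega_j\|\mid\omega_i\in\Omega_i\}=0$. For sets defined by polynomial inequalities, Theorem~\ref{main} gives this distance exactly: minimize $z\ge0$ subject to $\omega_i\in\Omega_i$ and $z^2\ge\|\omega_i-\omega_j\|^2$.
\item The proof gives no explicit bound on $k_0$. We do not claim that the supremum $\ga_k$ is attained, or that the dual moment program has the same value.
\end{enumerate}
\end{remark}

\begin{example}[Exactness at the first order]
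In Example~\ref{E1}, we have $w=(-\la_1-\la_2x_2,\,1-\la_2x_1)$, and so $x_2=x_2w_2-x_1w_1-\la_1g_1$. By \eqref{CS}, $x_2^2\preceq E$. For each $\eps>0$,
\[
x_2+\eps+\frac E{4\eps}=\frac{(x_2+2\eps)^2+(E-x_2^2)}{4\eps}
\]
is a sum of squares. Thus $\ga_1=0=f^*$.
\end{example}

\begin{example}[The torque cannot be omitted]
Let $q:=x_1^2+x_2^2+1$, $f:=x_3^2$ and $g_1=-g_2:=q-x_2^2x_3$. Then $f^*=1$ is not attained. Substitute
\begin{equation}\label{sub}
x_3=q/x_2^2,\qquad\la_1=0,\qquad\la_2=2q/x_2^4.
\end{equation}
This gives $g_1=g_2=0$ and $w=4x_3x_2^{-2}\,(x_1,\,x_2(1-x_3),\,0)$. If $x_1=ax_2$ and $x_2\to+\infty$, then $w\to0$ and $f\to(1+a^2)^2$. So the fuzzy multiplier rule of \cite{CK} holds at every level in $[1,+\infty)$.

Let $E_0$ be the residual \eqref{E} without the term $\|x\wedge w\|^2$, and suppose that \eqref{id} holds with $E_0$ in place of $E$. We show that $\ga\le0$. Under \eqref{sub}, the identity becomes $f-\ga+\kappa E_0^k=\sum_ip_i^2$ with $p_i\in\R[x,\la]$, and each $p_i$ takes the form $A_i(x_1,x_2)/x_2^r$. On the real sector $|x_1|\le x_2$, $x_2\ge1$, both $f$ and $E_0$ are bounded. So the $p_i$ are bounded there, which forces $\deg A_i\le r$.

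Consider the complex conic $\Gamma:=\{q=0\}$. On $\Gamma$, formulas \eqref{sub} give $x_3=0$ and $\la=0$, so $p_i(x_1,x_2,0,0,0)=A_i/x_2^r$ for $x_2\ne0$. The right-hand side is bounded on the part of $\Gamma$ where $|x_2|\ge1$, and the rest of $\Gamma$ is bounded. Thus $p_i|_\Gamma$ is a bounded Laurent polynomial in $x_1+\mathrm{i}x_2$, hence a constant. This constant is real because $\Gamma$ is invariant under conjugation. Since $f=E_0=0$ on $\Gamma$, we get $-\ga\ge0$.
\end{example}

\section{Certificates of explicit size}\label{S5}

In this section, the error in the multiplier rule is prescribed as a function of one parameter $t\to0$. The fuzzy rule then becomes a system of equations, and all degrees can be tracked.

We assume that $\Omega=\{x\in\R^n\mid h(x)=0\}$, where $h$ is a polynomial nonnegative on $\R^n$. Problem \eqref{P} takes this form in $n+m$ variables with $h:=\sum_j(g_j-z_j^2)^2$. Fix an even $D\ge2$ greater than $\deg f$ and $\deg h$, and set
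\begin{gather*}
N:=(D-1)^n,\qquad K:=ND+1,\qquad\Theta(x):=x_1^D+\dots+x_n^D,\\
F(x,t):=f(x)+t^{-2K}h(x)+t^2\Theta(x).
\end{gather*}
Perturbations by $\Theta$ are a standard tool in \cite{Ren,HJ}, and Jibetean \& Laurent \cite{JL} solve semidefinite programs for fixed values of the perturbation parameter. Here the passage to the limit takes place inside one program.

Let $\mathcal A$ be the quotient of $\R[x,t,t^{-1}]$ by the equations
\[
\nabla f(x)+t^{-2K}\nabla h(x)=-t^2\nabla\Theta(x).
\]
They express each $x_i^{D-1}$ through terms of lower degree in $x$. The leading monomials are pairwise coprime, so the equations form a Gr\"obner basis. Hence, the elements $t^jx^\alpha$ with $j\in\mathbb Z$ and $\alpha\in\{0,\ldots,D-2\}^n$ form a basis of $\mathcal A$. Let $V_k$ be the span of those with $|j|\le k$.

\begin{theorem}[Exact certificate of singly exponential size]\label{size}
Let $k\ge50N^5D^2$ and $\ga\in\R$. The following assertions are equivalent:
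\begin{enumerate}
\item $f\ge\ga$ on $\Omega$;
\item for some $\kappa\ge0$, the element $F-\ga+\kappa(t^2+t^{2k})$ of $\mathcal A$ is a sum of squares of elements of $V_k$.
\end{enumerate}
Consequently, $f^*\in[-\infty,+\infty]$ is the value of a semidefinite program with one matrix variable of order at most $101D^{6n+2}$, and this value is attained whenever it is finite.
\end{theorem}

\begin{proof}
Let (ii) hold and $\bar x\in\Omega$. For $t>0$, the coercive function $F(\cdot,t)$ has a minimizer, which satisfies the equations defining $\mathcal A$. Evaluating there gives $\ga\le f(\bar x)+t^2\Theta(\bar x)+\kappa(t^2+t^{2k})$. Letting $t\downarrow0$, we obtain (i).

Now let (i) hold. Subtracting a constant from $f$, we can assume that $\ga=0$. We use the fact that, in the quotient by a zero-dimensional ideal, the eigenvalues of multiplication by a polynomial are its values at the complex zeros of the ideal \cite[Chapter~2]{CLO}.

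\emph{Step 1: the penalty is large enough.}
For $\tau,s>0$, let $\varphi(\tau,s):=\min_x(f+s^{-1}h+\tau\Theta)$. This function is finite and concave in $(\tau,s^{-1})$, hence continuous. Since $f+\tau\Theta$ is coercive,
\begin{equation}\label{pen}
\lim_{s\downarrow0}\varphi(\tau,s)=\inf_\Omega(f+\tau\Theta)\ge0.
\end{equation}
In the variables $y:=\tau sx$, the function
\[
G:=\tau^{D-1}s^D(f+s^{-1}h+\tau\Theta)
\]
equals $\Theta(y)$ plus a linear combination of monomials $s^j(\tau s)^{D-1-|\alpha|}y^\alpha$ with $j\in\{0,1\}$ and $|\alpha|<D$. So $\R[\tau,s,y]/\langle\nabla_yG\rangle$ is free over $\R[\tau,s]$, with the $N$ monomials $y^\alpha$, $\alpha\in\{0,\ldots,D-2\}^n$, as a basis. Reduction to this basis does not increase the total degree in $(y,\tau)$. Hence, the $(\beta,\alpha)$ entry of the matrix $M_G$ of multiplication by $G$ has degree at most $D+|\alpha|-|\beta|$ in $\tau$.

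Choose $c<0$ so that $\Pi(\tau,s):=\det(c(\tau s)^DI-M_G)$ is not the zero polynomial; at most $N$ values of $c$ are excluded. Then $\deg_\tau\Pi\le ND$. Among the monomials of $\Pi$ of least degree in $s$, take the one of least degree in $\tau$. When $0<s\le\tau^K<1$, every other monomial of $\Pi$ is at most $\tau$ times this one. Thus, for small $\tau_0$, the polynomial $\Pi$ has no zero in the connected set
\[
W:=\{(\tau,s)\mid0<\tau<\tau_0,\ 0<s\le\tau^K\}.
\]
The number $\tau^{D-1}s^D\varphi(\tau,s)$ is an eigenvalue of $M_G$. So $\varphi\ne c\tau$ on $W$ and, by \eqref{pen}, $\varphi>c\tau$ on $W$.

From now on, $\tau=t^2$ and $s=t^{2K}$. With $L:=(K+1)D\le2ND^2$, we have $y=t^{2K+2}x$ and
\begin{equation}\label{G}
G=t^{2L-2}F>ct^{2L}\quad\text{for all } y\in\R^n\text{ and small } t\ne0.
\end{equation}
Give $t$ weight $1$ and each $y_i$ weight $2K+2$. Then $G$ has weight $2L$, and reduction does not increase weights. As above, if $p\in\R[t,y]$ has weight at most $\omega$, then the characteristic polynomial of multiplication by $p$ has degree at most $N\omega$ in $t$. Also, $t^jp\in V_k$ whenever $|j|+\omega\le k$.

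\emph{Step 2: reduction to a plane curve.}
The system $\nabla_yG=0$ has finitely many solutions over an algebraic closure of $\R(t)$. For all real linear forms $\ell$ outside finitely many proper affine subspaces, the polynomial
\[
a:=G+t^{2L}(1-c+\ell(y))
\]
takes distinct values at distinct solutions. By Chevalley's constructibility theorem, $a(\cdot,t)$ then separates the complex solutions for all but finitely many real $t$.

The solutions are uniformly bounded for $|t|\le1$, so we can take $\ell$ small enough that $|\ell|\le1$ at all of them. For small real $t\ne0$, a solution at which $a$ is real must equal its conjugate, and then $a>0$ there by \eqref{G}. Thus, for such $t$, the characteristic polynomial $\chi(u,t)$ of multiplication by $a$ has no root $u\le0$. It is monic of degree $N$ in $u$. Since $a$ has weight at most $3L$, we have $\deg_t\chi\le\Delta:=3LN$.

\emph{Step 3: a polynomial nonnegative on a strip.}
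For small $t\ne0$, the positive number $\zeta(t):=\min_{u\le0}|\chi(u,t)|$ is attained at a root of $u\chi_u$, where $\chi_u:=\partial\chi/\partial u$. So one of $\pm\zeta(t)$ is a nonzero root $z$ of the resultant
\[
\operatorname{Res}_u(u\chi_u,\,z-\chi)=\sum_jr_j(t)z^j.
\]
Its leading coefficient is a nonzero constant, and $\deg r_j\le2N\Delta$. The lowest nonzero coefficient $r_j$ is therefore at least a constant times $|t|^{2N\Delta}$ in modulus near $0$, while all coefficients are bounded. It follows that $\zeta(t)\ge c_1|t|^{2N\Delta}$ for some $c_1>0$ and all small $t\neq 0$. Moreover, there is a $c_2$ such that $\chi^2\ge|u|$ for $u\le-c_2$ and $|t|\le1$. Hence, with $M:=2N\Delta+1\le13N^3D^2$,
\[
H(u,t):=t^{2M}u+\chi(u,t)^2\ge0\quad\text{for all } u\in\R\text{ and small } |t|.
\]

By Theorem~\ref{strip}, and since $\delta^2-t^2$ is a square in $\R[[t]]$, the polynomial $H$ is a sum of squares of elements of $\R[[t]][u]$. These have degree at most $N$ in $u$, because leading coefficients cannot cancel. Truncating them modulo $t^{2M+2L}$, we obtain
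\[
H=\sum_ip_i(u,t)^2+t^{2M+2L}\rho(u,t),
\]
where the polynomials $p_i$ and $\rho$ have degree at most $2N$ in $u$ and at most $2M+2L$ in $t$.

\emph{Step 4: the certificate.}
Substitute $u=a$. By the Cayley--Hamilton theorem, $\chi(a,t)=0$ in $\mathcal A$. Dividing by $t^{2M+2L-2}$ gives
\begin{equation}\label{rem}
F+t^2p=\sum_i\big(t^{1-M-L}p_i(a,t)\big)^2,\qquad p:=1-c+\ell(y)-\rho(a,t).
\end{equation}
The weights of $p$ and of $p_i(a,t)$ are at most $6NL+2M+2L\le\omega:=42N^3D^2$. So the elements squared in \eqref{rem} belong to $V_k$.

Apply Lemma~\ref{bd} to the characteristic equation of $p$. It gives $2p\preceq1+p^2\preceq1+C^N$, where $C^N\in\R[t]$ has degree at most $2N^2\omega$, and all squared elements have weight at most $N^2\omega\le k-1$. For large $\kappa$, the polynomial $2\kappa(1+t^{2k-2})-1-C^N$ is nonnegative on $\R$, so it is a sum of squares of polynomials of degree at most $k-1$. Therefore, $\kappa(t^2+t^{2k})-t^2p$ is a sum of squares of elements of $V_k$. Adding it to \eqref{rem} proves (ii).

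For the last assertion, take $k=50N^5D^2$ and maximize $\ga$ subject to (ii). The Gram matrix has order $\dim V_k=(2k+1)N\le101D^{6n+2}$.
\end{proof}

Theorem~\ref{size} complements the necessary conditions of \cite{CK} with a criterion that is also sufficient.

\begin{corollary}[Characterization of minimizing sequences]
Let $\{x^l\}\subset\Omega$ and $f(x^l)\to\mu_0\in\R$. The sequence is minimizing if and only if assertion {\rm(ii)} of Theorem~\ref{size} holds with $\ga=\mu_0$ and $k=50N^5D^2$.
\end{corollary}

\section{Conclusions}\label{S6}

For polynomial problems, sequential necessary conditions determine the optimal value once the torque is taken into account. They then admit only finitely many levels, and their residual turns the sum-of-squares relaxation into an exact one at an order independent of the coefficients. If the error in the multiplier rule is prescribed, the certificate has singly exponential size and is valid at the infimum itself. Neither result requires a minimizer, compactness or a constraint qualification.

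The following questions remain open:
\begin{itemize}
\item How fast does the least $k_0$ in Theorem~\ref{main} grow with $n$, $m$ and $d$?
\item Can a minimizing sequence be recovered from approximate solutions of the dual programs?
\item How must $\kappa$ grow as $\ga\uparrow f^*$, and how does this affect numerical conditioning?
\item Are there analogous certificates for vector objectives and for sequential transversality?
\end{itemize}

\end{document}
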